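# The cost of many ellipsoidal constraints in homogeneous polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the number $m$ of constraints affects the approximate maximization of a multi-linear form, or a homogeneous polynomial, of fixed degree $d\ge3$ over intersections of centered ellipsoids. He, Li and Zhang relax $xy^{\mathrm T}$ to a matrix obeying the Kronecker products of the constraints on $x$ and $y$, and obtain the ratio $\Omega(n^{-(d-2)/2}\log^{-(d-1)}m)$ in dimension $n$. We show that the worst-case gap of this relaxation has order $\min\{n,\sqrt n\log(e+m/n)\}$ for all $n$ and $m$. Thus $O(n)$ ellipsoids give the same order as one. Our examples also show that the ratio of their multi-linear algorithm is tight, logarithms included, when $n^d\le m\le e^{\sqrt n}$ and the last block of variables has dimension $n^{d-1}$. We then give a randomized polynomial-time algorithm with ratio $\Omega((\log n/n)^{(d-2)/2})$ whenever $m\le n/\log^6n$. This is So's ratio for the sphere, and it does not depend on $m$. For polynomials of even degree the ratios are relative.

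**Keywords** Polynomial optimization · Ellipsoidal constraints · Kronecker product · Approximation algorithm

**Mathematics Subject Classification** 15A69 · 52A21 · 90C26 · 90C59

## 1 Introduction

Intersections of centered ellipsoids include balls, boxes and all bounded symmetric polyhedra. They arise whenever several energy or variance budgets apply to one decision vector. Maximizing a polynomial over such a set is NP-hard, so one looks for approximation ratios in terms of the degree $d$, the dimension $n$ and the number $m$ of ellipsoids.

For $d=2$, one ellipsoid gives an eigenvalue problem, and Nemirovski, Roos and Terlaky [18] proved the ratio $\Omega(1/\log m)$ in general. By Arora et al. [1], a constant ratio is impossible unless NP has quasi-polynomial-time algorithms. This remains so when $m\le\sqrt n$, because dummy variables can be added.

For $d\ge3$, He, Li and Zhang [9] obtained $\Omega(n^{-(d-2)/2})$ on the sphere and $\Omega(n^{-(d-2)/2}\log^{-(d-1)}m)$ for $m$ ellipsoids, and they left tightness open. So [21] improved the first ratio to $\Omega((\log n/n)^{(d-2)/2})$, following the work of Khot and Naor [13] on cubic forms over the cube. Hou and So [11] treated $L_p$-balls. Bhattiprolu et al. [5] and Hsieh et al. [12] gave trade-offs between time and accuracy on the sphere, the latter also on the cube. We know of no published improvement of the ratio of [9] for general intersections of ellipsoids.

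This paper asks how many ellipsoids can be imposed before these guarantees become worse than those for one. The quadratic case suggests that only a bounded number can. We show that the answer is of order $n$ for the relaxation behind [9], whose gap we determine for all $n$ and $m$. For So's ratio in degree $d\ge3$, the answer is at least $n/\log^6n$. In both cases the reason is that the logarithmic loss in quadratic optimization can be confined to a part of the objective that has low rank.

Several ingredients come from earlier work. The passage from $\log m$ to $\log(m/n)$ is familiar from Spencer [22] and from Carl and Pajor [7]. The walk in Lemma 1, which freezes the largest constraints and controls the others by a smooth potential, is modeled on the discrepancy algorithms of Bansal [3], Lovett and Meka [15], and Pesenti and Vladu [20]. Our examples use the alternating $\ell_1$ and $\ell_\infty$ sums that show the sharpness of the vertex–facet inequality of Figiel, Lindenstrauss and Milman [8]; see also Barvinok [4] and Milo [17]. For polytopes, the gap we study is a ratio of projective and injective tensor norms. Such ratios are studied for general spaces by Aubrun et al. [2], and for $\ell_p$ spaces by Núñez-Alarcón et al. [19].

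## 2 Models, notation, and outline of the results

An *$m$-body* is a set
$$K=\{x: x^{\mathrm T}Q_ix\le1,\ i=1,\dots,m\},\qquad Q_i\succeq0,\quad \textstyle\sum_iQ_i\succ0.$$
Constraints may be repeated. We write $\|x\|_Q=(x^{\mathrm T}Qx)^{1/2}$ and $\|x\|_K=\max_i\|x\|_{Q_i}$. An *average* of $K$ is a convex combination $Q$ of the $Q_i$ with positive coefficients. It is positive definite, and $\|x\|_Q\le\|x\|_K$.

Let $F$ be a $d$-linear form and $f$ a homogeneous polynomial of degree $d$. For $m$-bodies $K_k\subset\mathbb R^{n_k}$ with $n_1\le\dots\le n_d$, and an $m$-body $K\subset\mathbb R^n$, consider
$$\begin{array}{lll}(B^1)&\max\ F(x^1,\dots,x^d)&\text{s.t. } x^k\in K_k,\ k=1,\dots,d;\\ (B^2)&\max\ f(x)&\text{s.t. } x\in K.\end{array}$$
The optimal value of $(B^1)$ is denoted by $v^*$. A point $x\in K$ has *relative ratio* $\tau$ if $f(x)-\min_Kf\ge\tau(\max_Kf-\min_Kf)$.

Let $K\subset\mathbb R^n$ and $L\subset\mathbb R^{n'}$, with $n\le n'$, be $m$-bodies with matrices $Q_i$ and $P_j$. The *Kronecker relaxation* of [9, Sect. 4.1] replaces
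$$v(M)=\max_{x\in K,\,y\in L}x^{\mathrm T}My$$
by
$$\kappa(M)=\max\{M\bullet W:\ \operatorname{tr}(Q_iWP_jW^{\mathrm T})\le1\ \text{for all } i,j\}.$$
Let $\Gamma(n,m)$ be the supremum of $\kappa(M)/v(M)$ over $n'$, $K$, $L$ and $M\ne0$. Put
$$\ell(s)=\log(e+s),\qquad \gamma(n,m)=\min\{n,\sqrt n\,\ell(m/n)\}.$$
Lemma 3 of [9] gives $\Gamma(n,m)=O(\sqrt n\,\ell(m))$. Table 1 lists our results.

**Table 1** Results for $d\ge3$, with all dimensions equal to $n$ unless stated otherwise

| Subsection | Quantity | Range | Bound |
|---|---|---|---|
| 3.2 | $\Gamma(n,m)$ | all $n,m$ | $\Theta(\gamma(n,m))$ |
| 3.3 | Worst-case ratio of Algorithm 3 of [9] | $n^d\le m\le e^{\sqrt n}$, $n_d=n^{d-1}$ | $\Theta(n^{-(d-2)/2}\log^{-(d-1)}m)$ |
| 4.1, 4.3 | Ratio for $(B^1)$, $(B^2)$ | all $m$ | $\Omega(n^{-(d-2)/2}/\ell(m))$ |
| 4.2, 4.3 | Ratio for $(B^1)$, $(B^2)$ | $m\le n/\log^6n$ | $\Omega((\log n/n)^{(d-2)/2})$ |

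The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The $k$-th largest singular value is $\sigma_k$, taken to be zero beyond the rank. Positive constants $c,C$ depend at most on $d$ and may change from line to line. Running times refer to real arithmetic, with eigenvalue problems and convex programs as polynomial-time subroutines.

## 3 The Kronecker relaxation

### 3.1 Bilinear optimization up to low rank

For $k=1$ the following lemma is the bilinear case of the bound of [18]. For $k=m$ its loss is a constant.

**Lemma 1** *Given $m$-bodies $K,L$, a matrix $M$, a number $\eta>0$ and an integer $k\ge1$, a deterministic polynomial-time algorithm finds either $(x,y)\in K\times L$ with $x^{\mathrm T}My\ge\eta$, or averages $Q,P$ of $K,L$ with*
$$\sigma_k(Q^{-1/2}MP^{-1/2})\le C\eta\,\ell(m/k).\tag{1}$$

*Proof* Write $u=(x,y)$, and regard the constraint functions of $K$ and $L$ as quadratic forms $q_1,\dots,q_{2m}$ in $u$. Put $p=\lceil\ell(m/k)\rceil+2$, $\beta=5m$ and $\phi(u)=x^{\mathrm T}My/(7\eta)$. Let $G=G_1+G_2$, where
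$$G_1=\Big(1+\frac1k\sum_iq_i^p\Big)^{1/p},\qquad G_2=\frac1\beta\log\Big(e^{4\beta}+\sum_ie^{\beta q_i}\Big).$$
Then $G(0)\le6$ and $G_2\ge\max\{4,q_1,\dots,q_{2m}\}$.

We start at $u=0$ and take steps that increase $\phi-G$. If $\phi(u)\ge G(u)/7$, we return $u/\sqrt{G(u)}$, which is feasible and has value at least $\eta$. Otherwise $G-6\le\phi<G/7$ at $u$. Hence $\phi-G<0$, $G<7$ and $G_1<3$. In particular, fewer than $k$ indices have $q_i(u)\ge3$.

Write $q_i(u+s\delta)=q_i(u)+2sb_i(\delta)+s^2q_i(\delta)$, so that $b_i(\delta)^2\le q_i(u)q_i(\delta)$. Let $H$ be the subspace of those $\delta$ with $b_i(\delta)=0$ whenever $q_i(u)\ge3$. It is a product $E\times E'$ of total codimension less than $k$.

Fix $\delta\in H$, and let primes denote derivatives in $s$ at $s=0$. We have $(q_i^p)''\le4p^2q_i(u)^{p-1}q_i(\delta)$. Concavity of the $p$-th root therefore gives
$$G_1''\le\frac{4p}k\sum_i\Big(\frac{q_i(u)}{G_1(u)}\Big)^{p-1}q_i(\delta).$$
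By Hölder's inequality, the coefficients of the $q_i(\delta)$ sum to at most $4p(2m/k)^{1/p}\le8ep$.

Next put $\pi_i=e^{\beta(q_i(u)-G_2(u))}$. Then $\sum_i\pi_i\le1$, and $\pi_i\le e^{-\beta}$ if $q_i(u)<3$. Since $\delta\in H$,
$$G_2''\le\sum_i\pi_i\big(2q_i(\delta)+4\beta b_i(\delta)^2\big)\le\sum_i(2\pi_i+12\beta e^{-\beta})q_i(\delta).$$
These coefficients sum to at most 3. We thus have explicit numbers $w_i\ge0$ with $\sum_iw_i\le Cp$ and $G''\le\sum_iw_iq_i(\delta)$ on $H$.

Let $\bar q=\frac1{2m}\sum_iq_i$. An eigenvalue computation decides whether some $\delta\in H$ satisfies
$$\bar q(\delta)=1,\qquad 2\phi(\delta)\ge1+\sum_iw_iq_i(\delta).$$
Suppose one does. Then $(\phi-G)''\ge1$, and we choose the sign of $\delta$ so that $(\phi-G)'\ge0$. For $0\le s\le1$, the numbers $q_i(u+s\delta)$ and their derivatives are $O(m)$. The partial derivatives of $G$ in the variables $q_i$, of orders one to three, are $O(p^2+\beta^2)$. So the third derivative of $G(u+s\delta)$ is bounded by a fixed polynomial $T=T(m)\ge1$. The step $s=1/T$ increases $\phi-G$ by at least $1/(3T^2)$. Hence there are $O(T^2)$ steps.

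Suppose no such $\delta$ exists. Then $2\phi\le\sum_i(w_i+\frac1{2m})q_i$ on $H$. Normalizing the two groups of coefficients gives averages $Q,P$, and rescaling $x$ and $y$ gives
$$|x^{\mathrm T}My|\le Cp\eta\,\|x\|_Q\|y\|_P\qquad(x\in E,\ y\in E').$$
The matrix $Q^{-1/2}MP^{-1/2}$ differs from its compression to $Q^{1/2}E\times P^{1/2}E'$ by a matrix of rank less than $k$. This proves (1). □

We shall also use (1) in the following form: there is a computable subspace $Y$ of codimension less than $k$ such that $|x^{\mathrm T}My|\le C\eta\,\ell(m/k)\|x\|_Q\|y\|_P$ for all $x$ and all $y\in Y$.

### 3.2 The worst-case gap

The following routine can replace the randomized decomposition routine DR 3 of [9].

**Decomposition Routine**

- *Input: $m$-bodies $K\subset\mathbb R^n$ and $L$, a matrix $M$, and $\eta>0$.*
- *For $s=0,1,\dots,\lceil\log_2n\rceil$, apply Lemma 1 with $k_s=\lceil n2^{-s}\rceil$.*
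- *Output: any feasible pair found.*

**Proposition 1** *If $\eta\le c\,\kappa(M)/(\sqrt n\,\ell(m/n))$, the routine finds $(x,y)\in K\times L$ with $x^{\mathrm T}My\ge\eta$.*

*Proof* Suppose that every call returns averages $Q^{(s)},P^{(s)}$. Take weights $\omega_s$ proportional to $2^{-s/4}$ with sum 1, and put
$$Q=\sum_s\omega_sQ^{(s)},\qquad P=\sum_s\omega_sP^{(s)},\qquad \tilde M=Q^{-1/2}MP^{-1/2}.$$
Since $Q\succeq\omega_sQ^{(s)}$ and $P\succeq\omega_sP^{(s)}$, inequality (1) gives
$$\sigma_{k_s}(\tilde M)\le C\eta\,2^{s/4}(s+1)\,\ell(m/n).$$
The rank of $\tilde M$ is at most $k_0=n$, and at most $2n2^{-s}$ integers lie in $[k_s,k_{s-1})$. Therefore
$$\|\tilde M\|^2\le C\eta^2n\,\ell(m/n)^2\sum_{s\ge0}2^{-s/2}(s+1)^2.$$
Every feasible $W$ satisfies $\|Q^{1/2}WP^{1/2}\|^2=\operatorname{tr}(QWPW^{\mathrm T})\le1$. Hence $\kappa(M)\le\|\tilde M\|\le C\eta\sqrt n\,\ell(m/n)$, which is a contradiction for small $c$. □

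The matching examples rest on two known facts.

- If $r\ge4$ is a power of 4, then $\mathbb R^r$ has $r/2+1$ mutually unbiased orthonormal bases [6]. This means that vectors from different bases have inner product $\pm r^{-1/2}$.
- For a finitely supported probability measure on $\mathbb R^N$ and $0<\epsilon\le1/2$, some set of at most $CN\epsilon^{-1}\log(1/\epsilon)$ support points meets every halfspace of measure at least $\epsilon$. This is the $\epsilon$-net theorem [16, Ch. 10].

**Lemma 2** *There is a constant $C_0$ with the following property. If $n\ge4$ and $m\ge C_0n$, then there are $N\le n$, sets $A,B\subset\mathbb R^N$ of at most $m$ vectors each, and $\rho\le CN/\gamma(n,m)$, such that*
$$|a^{\mathrm T}b|\le1\quad(a\in A,\ b\in B),\qquad x^{\mathrm T}y\le\rho\max_{a\in A}|a^{\mathrm T}x|\,\max_{b\in B}|b^{\mathrm T}y|\quad(x,y\in\mathbb R^N).\tag{2}$$

*Proof* Fix a power $r\ge4$ of 4, and put $\theta=r^{-1/4}/2$. For each $t\ge0$ we construct a norm $\nu$ on $\mathbb R^{4^tr}$, with dual norm $\nu^*$, and finitely supported random vectors $a,b$. They will satisfy $|a^{\mathrm T}b|\le1$ for all pairs of support points, and
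$$\operatorname{Prob}\{a^{\mathrm T}x\ge\theta\nu(x)\}\ge\epsilon_t,\qquad\operatorname{Prob}\{b^{\mathrm T}y\ge\theta\nu^*(y)\}\ge\epsilon_t\tag{3}$$
for all $x,y$, where $\epsilon_0=1/20$ and $\epsilon_{t+1}=\epsilon_t^2/4$.

For $t=0$, let $\nu$ be the Euclidean norm. Take two disjoint families of $r/4$ of the unbiased bases. Let $a=\pm r^{1/4}w$, where the sign is random and $w$ is uniform on the vectors of the first family. Define $b$ in the same way from the second family. Then $|a^{\mathrm T}b|=1$.

To each basis associate the space of traceless matrices that are diagonal in it. Unbiasedness makes these spaces mutually orthogonal. For a unit vector $x$, the projection of $xx^{\mathrm T}$ on one of them has squared norm $\sum_w(w^{\mathrm T}x)^4-1/r$, where the sum runs over that basis. Bessel's inequality gives $\mathsf E(w^{\mathrm T}x)^4\le5/r^2$, while $\mathsf E(w^{\mathrm T}x)^2=1/r$. By the Paley–Zygmund inequality, $(w^{\mathrm T}x)^2\ge1/(4r)$ with probability at least $9/80$. Taking the sign into account proves (3) for $t=0$.

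To pass from $t$ to $t+1$, write a vector as a $2\times2$ array of blocks $x_{ij}$, and use the mutually dual norms
$$\max_i\big(\nu(x_{i1})+\nu(x_{i2})\big),\qquad\sum_i\max_j\nu^*(y_{ij}).$$
The new $a$ has independent copies of the old $a$ in both cells of one random row. The new $b$ has, independently in each row, a copy of the old $b$ in one random cell. All other cells are zero. Exactly one cell is occupied by both vectors, so the bound on inner products persists. The first event in (3) occurs if a maximizing row is chosen and both copies succeed, which has probability at least $\epsilon_t^2/2$. Similarly, the second has probability at least $(\epsilon_t/2)^2$. This completes the construction.

Put $N=4^tr$, and note that $\epsilon_t=4\cdot80^{-2^t}$. Let $A,B$ be $\epsilon_t$-nets for the two distributions. Each has at most $Ne^{C_12^t}$ points, for an absolute constant $C_1$. By (3), $\max_A|a^{\mathrm T}x|\ge\theta\nu(x)$ and $\max_B|b^{\mathrm T}y|\ge\theta\nu^*(y)$. So (2) holds with $\rho=\theta^{-2}=4\sqrt N\,2^{-t}$.

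Finally, let $C_0=e^{C_1}$, and let $N=4^j$ be the largest power of 4 not exceeding $n$. Choose the largest $t\in\{0,\dots,j-1\}$ with $ne^{C_12^t}\le m$, and take $r=4^{j-t}$. Then $2^t\ge c\min\{\sqrt n,\ell(m/n)\}$, which gives the bound on $\rho$. □

Geometrically, (2) says that
$$\operatorname{conv}(\pm B)\subset\{x:|a^{\mathrm T}x|\le1\ \text{for all } a\in A\}\subset\rho\operatorname{conv}(\pm B).\tag{4}$$
To *pad* a body is to add coordinates and replace every $Q_i$ by $Q_i\oplus I$. If the objective ignores the new coordinates, padding changes neither $v$ nor $\kappa$.

**Theorem 1** *For all $n,m\ge1$,*
$$c\min\{n,\sqrt n\log(e+m/n)\}\le\Gamma(n,m)\le C\min\{n,\sqrt n\log(e+m/n)\}.$$
*The lower bound already holds with $n'=n$.*

*Proof* By Proposition 1, the upper bound follows once we show $\Gamma(n,m)\le n$. This is the standard Auerbach argument (cf. [2]). Take a basis $u_s\in K$ whose dual basis $u_s^*$ lies in the polar of $K$. If $W$ is feasible, then $WP_j^{1/2}$ maps the unit ball into $K$ for every $j$, and so $W^{\mathrm T}u_s^*\in L$. Since $W=\sum_su_s(W^{\mathrm T}u_s^*)^{\mathrm T}$, we get $M\bullet W\le n\,v(M)$.

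For the lower bound take $M=W=I$. If $n<4$ or $m<C_0n$, use $Q_i=P_j=I/\sqrt n$. Then $\kappa\ge n$ and $v=\sqrt n$. Otherwise use the matrices $aa^{\mathrm T}$ and $bb^{\mathrm T}$ from Lemma 2. By (2), $W$ is feasible, $\kappa\ge N$ and $v\le\rho$. Now pad to dimension $n$. □

### 3.3 Tightness of the algorithm of He, Li and Zhang

Algorithm 3 of [9] merges all blocks except $z=x^{d-1}$ into one tensor $W$, subject to all Kronecker products of their constraints. It rounds an optimal solution of the semidefinite relaxation of the resulting bilinear problem, as in [10,18]. It then keeps $z$ and decomposes $W$.

The semidefinite relaxation maximizes $\mathsf EF(W,z)$ over random pairs that satisfy the quadratic constraints in expectation. We use only one property of the rounding: its output lies in the range of the optimal moment matrix.

**Theorem 2** *Fix $d\ge3$. Let $n$ be sufficiently large and $n^d\le m\le e^{\sqrt n}$. There is an instance of $(B^1)$ with $n_1=\dots=n_{d-1}=n$, $n_d=n^{d-1}$ and $v^*>0$ on which this algorithm always returns a value at most*
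$$C\,v^*\,n^{-(d-2)/2}\log^{-(d-1)}m.$$

*Proof* Let $m'=\lfloor m^{1/(d-1)}\rfloor$. Then $m'/n\ge m^{1/(d(d-1))}/2$. So Lemma 2 applies to $(n-1,m')$ and gives $A,B,N,\rho$ with $N/\rho\ge c\sqrt n\log m$. Let $r=\lfloor\log_5m'\rfloor$, and let $D$ be a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points.

For $k\le d-2$, define $K_k$ by the constraints $|a^{\mathrm T}x|\le1$, $a\in A$. Define $K_{d-1}$ by $|w^{\mathrm T}x|\le1$, $w\in D$. Let $K_d$ consist of the multi-linear forms $T$ on $(\mathbb R^N)^{d-2}\times\mathbb R^r$ with
$$|T(b^1,\dots,b^{d-2},w)|\le1\qquad(b^k\in B,\ w\in D).$$
All of these are $m$-bodies. Put $F(x^1,\dots,x^{d-1},T)=T(x^1,\dots,x^{d-1})$. By (4) and the inclusion $K_{d-1}\subset4\operatorname{conv}(\pm D)$, the maximum of $F$ is at most $4\rho^{d-2}$.

Let $g$ be a standard Gaussian vector in $\mathbb R^r$. Take $z=g$ and $W=\sum_ie_i\otimes(e_i\otimes g)$, where $e_i$ runs through the standard basis of $(\mathbb R^N)^{\otimes(d-2)}$. Each Kronecker constraint bounds the square of a number $w^{\mathrm T}g\prod_k(a^k)^{\mathrm T}b^k$, whose second moment is at most 1. The constraints on $z$ also hold in expectation. So the semidefinite value $S$ satisfies $S\ge\mathsf EF(W,z)=N^{d-2}r$.

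Pad every body to the stated dimension. Each block $x^k$ gains at least one coordinate; call one of them $x_0^k$. Add $\frac S2\prod_kx_0^k$ to the objective. Then $v^*\ge S/2$.

Consider a semidefinite solution of the new instance, and put $\alpha^2=\mathsf EW_{0\cdots0}^2$ and $\beta^2=\mathsf Ez_0^2$. Its old coordinates satisfy the old constraints with right-hand sides $1-\alpha^2$ and $1-\beta^2$. Its value is therefore at most
$$S\sqrt{(1-\alpha^2)(1-\beta^2)}+\tfrac S2|\alpha\beta|\le S\Big(1-\frac{\alpha^2+\beta^2}4\Big).$$
The value $S$ is attainable, so every optimal solution has $z_0=0$. Hence the output has $x_0^{d-1}=0$, and its value is at most $4\rho^{d-2}\le8v^*(\rho/N)^{d-2}/r$. Since $r\ge c\log m$, the claim follows. □

## 4 Approximation algorithms

### 4.1 Multi-linear optimization with any number of constraints

The next lemma is a relative version of Lemma 2 of [9]. Its proof is the optimal design argument of Kiefer and Wolfowitz [14].

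**Lemma 3** *Let $Q^0$ be an average of an $m$-body $K$, and let $E$ be a subspace of codimension $k\ge1$. In polynomial time one can find an average $Q\succeq Q^0/2$ with the following property. If $h$ is the standard Gaussian vector, for the norm $\|\cdot\|_Q$, of the $Q$-orthogonal complement of $E$, then $\mathsf E\,h^{\mathrm T}Q_ih\le2k$ for all $i$.*

*Proof* Write $E=\ker U$, where $U$ has $k$ rows. For $\lambda$ in the simplex put $Q=\frac12(Q^0+\sum_i\lambda_iQ_i)$, and minimize the convex function $\log\det(UQ^{-1}U^{\mathrm T})$. Its partial derivatives are $-\frac12\operatorname{tr}(Q_i\Sigma)$, where
$$\Sigma=Q^{-1}U^{\mathrm T}(UQ^{-1}U^{\mathrm T})^{-1}UQ^{-1}$$
is the covariance of $h$. At a minimizer, $\operatorname{tr}(Q_i\Sigma)\le\sum_j\lambda_j\operatorname{tr}(Q_j\Sigma)\le2\operatorname{tr}(Q\Sigma)=2k$. □

Apply the lemma to $K\subset\mathbb R^n$ with $E=\{0\}$ and $Q^0=\frac1m\sum_iQ_i$, and change coordinates so that $Q=I$. We call this the *standard position*. In it, $I$ is an average of $K$, $\operatorname{tr}Q_i\le2n$ and $Q_i\preceq2\min\{m,n\}I$. If $g$ is a centered Gaussian vector with covariance at most $I$, Gaussian concentration gives
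$$\operatorname{Prob}\big\{\|g\|_K>\sqrt{2n}+s\sqrt{2\min\{m,n\}}\big\}\le me^{-s^2/2}.\tag{5}$$
The sampling method of Khot and Naor [13] now removes all but one of the logarithms in the ratio of [9].

**Proposition 2** *For fixed $d\ge3$ and every $m$, Problem $(B^1)$ has a randomized polynomial-time algorithm with ratio $\Omega((n_1\cdots n_{d-2})^{-1/2}/\ell(m))$.*

*Proof* Put $K_1$ in standard position. Fixing the other blocks at an optimal solution gives a linear form $a^{\mathrm T}x$ with $\|a\|\ge v^*$. A standard Gaussian $g$ satisfies $a^{\mathrm T}g\ge\sqrt{\ell(m)}\,\|a\|$ with probability at least $e^{-2\ell(m)}$. By (5) with $s=4\sqrt{\ell(m)}$, the bound $\|g\|_{K_1}\le C\sqrt{n_1\ell(m)}$ fails with probability at most $e^{-7\ell(m)}$.

So with probability at least $c/m^2$, fixing $x^1=g/\|g\|_{K_1}$ leaves an optimal value of at least $cv^*/\sqrt{n_1}$. Do the same for $x^2,\dots,x^{d-2}$, and solve the remaining bilinear problem with ratio $c/\ell(m)$ by [18]. Polynomially many repetitions succeed with high probability. □

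### 4.2 Trilinear optimization with at most $n/\log^6n$ constraints

Sampling still leaves the loss $\ell(m)$ of the bilinear step. We remove it first for $d=3$.

In this subsection $n=n_1$ is sufficiently large, $m\le n/\log^6n$, and $K_1$ is in standard position. The matrices of $K_1,K_2,K_3$ are $Q_i,P_j,R_l$, and their averages are denoted by the letters $Q,P,R$. By (5) with $s=\sqrt{n/m}$,
$$\operatorname{Prob}\{\|g\|_{K_1}>3\sqrt n\}\le n^{-2}.\tag{6}$$

Fix $\eta>0$, and put $\Lambda=\lceil\log n\rceil$ and $V=\eta\sqrt n$. A procedure *reaches* $\eta$ if it finds a feasible triple of value at least $\eta$; it then stops. Our aim is to reach $\eta$ whenever $v^*$ exceeds a large constant times $V/\sqrt\Lambda$.

The first lemma shows that a block can be restricted to a subspace of small codimension at little cost.

**Lemma 4** *Let $Q^0$ be an average of $K_1$, and let $E$ be a subspace of codimension $k=O(m\Lambda^2)$. With probability at least $1/2$, a polynomial-time procedure either reaches $\eta$, or finds a linear projection $\Pi$ onto $E$ and averages $P,R$ such that*
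$$\|\Pi x\|_{Q^0}\le\sqrt2,\qquad|F(x-\Pi x,y,z)|\le\frac{CV}{\sqrt\Lambda}\|y\|_P\|z\|_R\tag{7}$$
*for all $x\in K_1$ and all $y,z$. The same holds with the three blocks permuted.*

*Proof* We may assume $k\ge1$. Take $Q$ and $h$ from Lemma 3, and let $\Pi$ be the $Q$-orthogonal projection onto $E$. For $x\in K_1$, both $\Pi x$ and $x-\Pi x$ have $Q$-norm at most 1. This gives the first inequality.

Draw $J=Ck$ independent copies $h_s$ of $h$. With probability at least $1/2$, both of the following hold:

1. $\|h_s\|_{K_1}\le C\sqrt{k\Lambda}$ for every $s$.
2. Every linear functional $\psi$ on $(\ker\Pi,\|\cdot\|_Q)$ has norm at most $\frac2J\sum_s|\psi(h_s)|$.

The first follows from Gaussian concentration and $mJ\le Cn^2$. For the second, symmetrization and contraction bound the expected supremum of $\big|\frac1J\sum_s|\psi(h_s)|-\sqrt{2/\pi}\big|$ over unit functionals by $4\sqrt{k/J}$.

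Apply Lemma 1, with rank parameter 1, to each form $F(h_s/\|h_s\|_{K_1},\cdot,\cdot)$. Unless $\eta$ is reached, we obtain averages with
$$|F(h_s,y,z)|\le C\eta\sqrt k\,\Lambda^{3/2}\|y\|_{P^{(s)}}\|z\|_{R^{(s)}}.$$
Let $P$ and $R$ be the means of the $P^{(s)}$ and $R^{(s)}$. Use property 2 for $\psi=F(\cdot,y,z)$, and then the Cauchy–Schwarz inequality. This proves (7), because $\sqrt k\,\Lambda^{3/2}\le C\sqrt{m\Lambda^5}\le C\sqrt{n/\Lambda}$. □

The second lemma applies the Kronecker relaxation to the Euclidean ball and $K_2$.

**Lemma 5** *With probability at least $1/2$, a polynomial-time procedure either reaches $\eta$, or finds subspaces $X,Y,Z$ of codimension $O(m\Lambda^2)$ and averages $P,R$ such that*
$$|F(W,z)|\le CV\,\|WP^{1/2}\|\,\|z\|_R\qquad(W\in X\otimes Y,\ z\in Z).\tag{8}$$

*Proof* Call $W$ *flat* if $\|WP_j^{1/2}\|\le1$ and $\sigma_1(WP_j^{1/2})^2\le2/\Lambda$ for all $j$.

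We first show that a flat $W$ and a point $z\in K_3$ with $F(W,z)\ge15V$ suffice to reach $\eta$. As in DR 1 of [9], draw a standard Gaussian $g$ and put $y=W^{\mathrm T}g$. A quadratic form in a centered Gaussian vector is at least its mean with probability at least $0.03$ [10]. So $F(g,y,z)\ge15V$ with at least this probability. Flatness and Gaussian concentration give $\|y\|_{K_2}\le5$, except with probability $me^{-4\Lambda}$. By (6), the triple $(g/(3\sqrt n),y/5,z)$ is feasible with value at least $\eta$ with probability at least $0.02$. A constant number of trials is enough.

Now start with $X,Y,Z$ equal to the whole spaces, and run rounds $s=1,\dots,\Lambda$. In each round, apply Lemma 1 with $k=m$ and threshold $30V$ to the bilinear form $F(W,z)$ on the $m$-bodies
$$\{W\in X\otimes Y:\|WP_j^{1/2}\|\le1\ \text{for all } j\}\quad\text{and}\quad K_3\cap Z.$$
If it returns averages, then (8) holds after fewer than $m$ further linear conditions on $z$, and we stop. Otherwise it returns a feasible pair $(W,z_s)$ with $F(W,z_s)\ge30V$.

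Below, the *leading* singular vectors of a matrix are those of its $\Lambda$ largest singular values, with zero values omitted. Let $X_s\subset X$ be spanned by the leading left singular vectors of all the matrices $WP_j^{1/2}$. Let $W_s$ be obtained by projecting the columns of $W$ orthogonally onto $X_s$. Since $\sigma_{\Lambda+1}(WP_j^{1/2})^2\le1/\Lambda$, the matrix $W-W_s$ is flat. So either we can reach $\eta$, or $F(W_s,z_s)\ge15V$.

In the latter case, let $U_{sj}$ be the span of the leading right singular vectors of $W_sP_j^{1/2}$. Restrict $X$, $Y$ and $Z$ by the respective conditions
$$x\perp X_s,\qquad P_j^{1/2}y\perp U_{sj}\ \text{ for all } j,\qquad z^{\mathrm T}R_lz_s=0\ \text{ for all } l.$$
Each codimension grows by at most $m\Lambda$ in a round.

Suppose that all $\Lambda$ rounds are completed. For signs $\xi_s$ put
$$\bar W=\Lambda^{-1/2}\sum_s\xi_sW_s,\qquad\bar z=\Lambda^{-1/2}\sum_s\xi_sz_s.$$
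The $z_s$ are $R_l$-orthogonal for every $l$, so $\bar z\in K_3$. The $W_s$ have orthogonal column spaces, so $\|\bar WP_j^{1/2}\|\le1$.

For fixed $j$, the spaces $U_{sj}$ are mutually orthogonal, because each lies in $P_j^{1/2}Y$ for the space $Y$ of its round. Hence, for every unit vector $w$,
$$\Lambda\|\bar WP_j^{1/2}w\|^2=\sum_s\|W_sP_j^{1/2}w\|^2\le\sum_s\Big(\|\operatorname{proj}_{U_{sj}}w\|^2+\frac1\Lambda\Big)\le2.$$
So $\bar W$ is flat. The mean of $F(\bar W,\bar z)$ over the $2^\Lambda\le2n$ choices of signs is $\frac1\Lambda\sum_sF(W_s,z_s)\ge15V$. The best choice lets us reach $\eta$. □

The projections in Lemma 4 need not preserve feasibility, and they control only the chosen averages. The order of the steps below is arranged so that this control is enough.

**Algorithm 1**

- *Input: $F$, $K_1,K_2,K_3$ and $\eta$.*
- *Apply Lemma 5 to obtain $X,Y,Z,P,R$.*
- *Apply Lemma 4 to the first block, with subspace $X$ and average $I$. Obtain $\Pi_1$ and averages $P',R'$.*
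- *Apply Lemma 4 to the third block, with subspace $Z$ and average $(R+R')/2$. Obtain $\Pi_3$ and averages $Q'',P''$.*
- *Draw a standard Gaussian vector $g$ in $X$, and give up if $\|g\|_{K_1}>3\sqrt n$. Apply Lemma 1 with $k=m$ to $F(g/(3\sqrt n),\cdot,\cdot)$. Obtain averages $P^g,R^g$ and a subspace $Y^g$ of codimension less than $m$ with*
$$|F(g,y,z)|\le CV\|y\|_{P^g}\|z\|_{R^g}\qquad(y\in Y^g,\ \text{all } z).\tag{9}$$
- *Apply Lemma 4 to the second block, with average $(P+P'+P''+P^g)/4$ and subspace*
$$E=\{y\in Y\cap Y^g:\ F(g,y,z-\Pi_3z)=0\ \text{for all } z\}.$$
*Obtain $\Pi_2$.*
- *Output: a feasible triple of value at least $\eta$, as soon as any step finds one.*

The rank of $I-\Pi_3$ is the codimension of $Z$. So $E$ has codimension $O(m\Lambda^2)$, as Lemma 4 requires.

**Theorem 3** *For $d=3$, sufficiently large $n_1$, and $m\le n_1/\log^6n_1$, Problem $(B^1)$ has a randomized polynomial-time algorithm with ratio $\Omega(\sqrt{\log n_1/n_1})$.*

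*Proof* We claim that if $v^*>C_2V/\sqrt\Lambda$, for a suitable constant $C_2$, then Algorithm 1 reaches $\eta$ with probability at least $c/n$.

With probability at least $1/8$, the steps before $g$ is drawn either reach $\eta$ or produce objects with the stated properties. Condition on an outcome of the second kind. Let $(x^*,y^*,z^*)$ be optimal, and put $x_0=\Pi_1x^*$ and $z_0=\Pi_3z^*$. These vectors do not depend on $g$, and
$$\|x_0\|\le\sqrt2,\qquad\|z_0\|_R\le2,\qquad\|z_0\|_{R'}\le2.$$

Write $x_0=\|x_0\|w$ with a unit vector $w\in X$, and write $g=tw+g'$ with $g'\perp w$. Then $t$ is standard normal and independent of $g'$. By (8), the form $F(\cdot,\cdot,z_0)$ on $(X,\|\cdot\|)\times(Y,\|\cdot\|_P)$ has Hilbert–Schmidt norm at most $CV$. By Markov's inequality, with probability at least $3/4$,
$$|F(g',y,z_0)|\le CV\|y\|_P\qquad\text{for all } y\in Y.\tag{10}$$
For large $n$, we have $t\ge\sqrt\Lambda$ with probability at least $1/n$. By independence and (6), the events (10), $t\ge\sqrt\Lambda$ and $\|g\|_{K_1}\le3\sqrt n$ hold together with probability at least $1/(2n)$.

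Fix such a $g$. With probability at least $1/2$, the remaining steps either reach $\eta$ or produce objects with the stated properties. We show that the second alternative is impossible.

Put $y_0=\Pi_2y^*\in E$. Its norm with respect to each of $P,P',P'',P^g$ is at most $\sqrt8$. We have
$$v^*-F(x_0,y_0,z_0)=F(x^*,y^*-y_0,z^*)+F(x^*,y_0,z^*-z_0)+F(x^*-x_0,y_0,z_0).$$
By (7), each term on the right is at most $CV/\sqrt\Lambda$. For the first term we use the feasibility of $x^*$ and $z^*$. For the second we use $\|x^*\|_{Q''}\le1$ and the bound on $\|y_0\|_{P''}$. For the third we use the bounds on $\|y_0\|_{P'}$ and $\|z_0\|_{R'}$.

The definition of $E$ gives $F(g,y_0,z_0)=F(g,y_0,z^*)$. Inequality (10) is uniform in $y$, so it applies to $y_0$ although $y_0$ depends on $g$. By (9) and (10),
$$t\,|F(w,y_0,z_0)|=|F(g,y_0,z^*)-F(g',y_0,z_0)|\le CV.$$
Hence $|F(x_0,y_0,z_0)|\le CV/\sqrt\Lambda$, and so $v^*\le CV/\sqrt\Lambda$. This is a contradiction for large $C_2$, and the claim follows.

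Proposition 2 estimates $v^*$ within a polynomial factor. We can therefore list $O(\log n)$ values of $\eta$, one of which satisfies the hypothesis of the claim and is at least $cv^*\sqrt{\Lambda/n}$. Run Algorithm 1 polynomially many times for each value, and keep the best output. □

### 4.3 Higher degrees and homogeneous polynomials

**Theorem 4** *For fixed $d\ge3$, $n_1\ge2$ and $m\le n_1/\log^6n_1$, Problem $(B^1)$ has a randomized polynomial-time algorithm with ratio*
$$\Omega\Big(\prod_{k=1}^{d-2}\sqrt{\frac{\log n_k}{n_k}}\Big).$$

*Proof* If $n_1$ is bounded, then so is $m$. Each body is then within a constant factor of an ellipsoid, and So's algorithm for products of spheres [21], which has the stated ratio, applies.

Otherwise $m\le n_k/\log^6n_k$ for all $k$. For $k=1,\dots,d-3$, put $K_k$ in standard position and fix $x^k=g/(3\sqrt{n_k})$, with a fresh standard Gaussian $g$. Argue as in Proposition 2, using (6). With probability at least $1/(2n_k)$, this point is feasible and retains a fraction $\frac13\sqrt{\log n_k/n_k}$ of the optimal value. Apply Theorem 3 to the last three blocks, and repeat polynomially many times. □

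For $(B^2)$ we use the polarization argument in the proofs of Theorems 7 and 8 of [9]. Let $F$ be the symmetric form with $F(x,\dots,x)=f(x)$, and let $(x^1,\dots,x^d)\in K^d$ have ratio $\tau$ for $(B^1)$. That argument shows that the best of the $2^d$ feasible points $\frac1d\sum_k\pm x^k$ has ratio $d!\,d^{-d}\tau$ for odd $d$, and relative ratio $d!\,d^{-d}\tau$ for even $d$. Together with Proposition 2 and Theorem 4, this gives the following result.

**Theorem 5** *For fixed $d\ge3$ and $n\ge2$, Problem $(B^2)$ has a randomized polynomial-time algorithm with ratio $\Omega(n^{-(d-2)/2}/\ell(m))$ for every $m$, and with ratio $\Omega((\log n/n)^{(d-2)/2})$ if $m\le n/\log^6n$. For even $d$ these are relative ratios.*

Two questions remain open. Theorem 1 suggests that Theorems 4 and 5 may keep a ratio independent of $m$ for all $m=O(n)$, but our proof needs the polylogarithmic margin in Lemma 4. Theorem 2 concerns one algorithm and uses a large last block, and we have not determined the worst case of that algorithm when all dimensions are equal.
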